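\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Fixed-Time ISS for a Class of Singularly Perturbed Systems via Sums of Settling Times: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Tang, Krsti\'c, and Poveda on fixed-time input-to-state stability (ISS). The theorem concerns singularly perturbed systems whose reduced and boundary layer systems have fixed-time ISS Lyapunov functions obeying quadratic-type interconnection conditions. It states that the error dynamics are fixed-time ISS when the perturbation parameter is small. First, we observe that, above a level set by the input, the Lyapunov function with the larger decay rate satisfies an uncoupled scalar inequality. Next, we add the settling times of the two scalar inequalities and show that the sum falls at least at unit speed. The proof needs no composite Lyapunov function, no matching of exponents, and no previous stability theorem. Under the same hypotheses, it gives a bound that is uniform in the small parameter, even when the input enters the fast dynamics.
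\end{abstract}

\section{Introduction}
Feedback systems often couple a slow process with a fast one, and both may be subject to disturbances. A standard model is
\begin{subequations}\label{sys}
\begin{align}
\dot x&=f(x,z,u),\\
\varepsilon\dot z&=g(x,z,u),
\end{align}
\end{subequations}
with input $u$ and a small parameter $\varepsilon>0$. Singular perturbation theory infers the stability of \eqref{sys} from that of two simpler models, the reduced system and the boundary layer system. This was done for asymptotic stability in \cite{SK}, using a weighted sum of Lyapunov functions called a \emph{composite Lyapunov function}, and for input-to-state stability (ISS) in \cite{CT}.

Fixed-time stability \cite{Pol} and fixed-time ISS (FxT ISS) \cite{LR} further require the transient to end within a time that is bounded over all initial states. Building on their input-free result \cite{ACC}, Tang, Krsti\'c, and Poveda \cite[Thm.~1]{TKP} gave interconnection conditions under which FxT ISS Lyapunov functions $V$ and $W$ of the two simpler models yield FxT ISS of the error dynamics of \eqref{sys} for small $\varepsilon$. Their proof selects a weight $\zeta$ and differentiates $\zeta V+(1-\zeta)W$. It then replaces the four exponents of the hypotheses by two common ones, and merges powers of $V$ and $W$ into powers of their sum \cite[Lemmas~3--4]{TKP}. Finally, it converts the result to the form required by the Lyapunov theorem \cite[Thm.~4]{LR}, which supplies the bound on trajectories.

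Small-gain theory offers another approach to interconnections. A trajectory-based fixed-time theorem appears in \cite{Zim}. The max-type Lyapunov functions of \cite{JMW} were adapted to finite-time ISS in \cite{LLJ} and to FxT ISS in \cite{SG}. The proof in \cite{SG} also aims at a single two-power Lyapunov inequality. To reach it, that proof restricts the form of the gains, rescales the Lyapunov functions through several lemmas, and uses Dini derivatives.

In this paper, we prove \cite[Thm.~1]{TKP}, with its hypotheses unchanged, without deriving any such inequality for the full system. Each subsystem keeps its own exponents, and we add the two \emph{settling times} instead of the two Lyapunov functions. The weight, the lemmas on powers, and the appeal to \cite[Thm.~4]{LR} all drop out. What remains is one-variable calculus, and it gives the FxT ISS bound explicitly. This bound is the same for all small $\varepsilon$, a property obtained in \cite[Cor.~1]{TKP} only for fast dynamics without input.

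Several ingredients are borrowed. The two derivative estimates from which we start are those of \cite{TKP}. Following the larger of two scaled Lyapunov functions is the idea of \cite{JMW}, and small-gain arguments have been applied to singular perturbations before, for instance in \cite{LJ}. Expressing a settling time as the integral of a reciprocal decay rate is classical; see \cite{LR19} for general Lyapunov conditions for fixed-time stability. Our contribution is to evaluate the two integrals at a common level and to use their sum directly along trajectories.

Section~\ref{sec_prelim} fixes the terminology. Section~\ref{sec_main} contains the theorem, its proof, and an example, and Section~\ref{sec_conc} concludes.

\section{Preliminaries}\label{sec_prelim}
\subsection{Notation}
The class $\K$ consists of the continuous, strictly increasing functions $\re_{\ge0}\to\re_{\ge0}$ that vanish at $0$, and $\K_\infty$ consists of its unbounded members. A continuous $\beta:\re_{\ge0}^2\to\re_{\ge0}$ belongs to $\mathcal{GKL}$ if $\beta(\cdot,0)\in\K$ and each $\beta(r,\cdot)$ is non-increasing and vanishes on some interval $[T(r),\infty)$. Any such $T$ is a \emph{settling time function} of $\beta$. The Euclidean norm is $|\cdot|$. Inputs are measurable functions $u:\re_{\ge0}\to\re^p$ with $|u|_\infty:=\operatorname{ess\,sup}_{t\ge0}|u(t)|<\infty$.

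\subsection{Fixed-Time Input-to-State Stability}
Let $\dot s=\Phi(s,u)$ be a system with $\Phi$ continuous. Solutions are locally absolutely continuous, satisfy the equation almost everywhere (a.e.), and are taken to be maximal. They need not be unique. The only fact we use from the theory of differential equations is that a bounded maximal solution is defined for all $t\ge0$ \cite[Sec.~I.5]{Hale}.

\begin{definition}[\cite{LR,TKP}]\label{def}
The system is \emph{FxT ISS} if there are $\beta\in\mathcal{GKL}$ and $\varrho\in\K$ such that all solutions, under all inputs, are defined on $\re_{\ge0}$ and obey
\begin{equation}\label{iss}
|s(t)|\le\beta(|s(0)|,t)+\varrho(|u|_\infty),
\end{equation}
and $\beta$ has a continuous, bounded settling time function $T$ with $T(0)=0$.
\end{definition}

\section{Main Results}\label{sec_main}
Throughout, $x\in\re^n$ and $z\in\re^m$ with $n,m\ge1$. The maps $f$ and $g$ in \eqref{sys} are continuous and vanish at some point $(0,z^*,0)$.

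\subsection{Assumptions}
The three assumptions below are those of \cite{TKP}.

\begin{assumption}\label{a1}
For some $\mathcal C^1$ map $h:\re^n\to\re^m$, the equation $g(x,z,0)=0$ is equivalent to $z=h(x)$.
\end{assumption}

With $y=z-h(x)$, the state $s=(x,y)$ follows the \emph{error dynamics}
\begin{subequations}\label{err}
\begin{align}
\dot x&=f(x,y+h(x),u),\\
\dot y&=\frac1\varepsilon g(x,y+h(x),u)-\frac{\partial h}{\partial x}f(x,y+h(x),u).
\end{align}
\end{subequations}
The \emph{reduced system} is $\dot x=f(x,h(x),u)$. The \emph{boundary layer system} is $\dot y=g(x,y+h(x),u)$, with $x$ frozen. Each is assumed to have a FxT ISS Lyapunov function. The inequalities in the hypotheses are required for all $(x,y,u)$.

\begin{assumption}\label{a2}
A $\mathcal C^1$ function $V:\re^n\to\re_{\ge0}$ satisfies
\begin{gather*}
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\\
\frac{\partial V}{\partial x}f(x,h(x),u)\le-k_1V^{a_1}-k_2V^{a_2}+\rho_R(|u|),
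\end{gather*}
with $\alpha_1,\alpha_2,\rho_R\in\K_\infty$, $k_1,k_2>0$, and $0<a_1<1<a_2$.
\end{assumption}

\begin{assumption}\label{a3}
A $\mathcal C^1$ function $W:\re^n\times\re^m\to\re_{\ge0}$ satisfies
\begin{gather*}
\tilde\alpha_1(|y|)\le W(x,y)\le\tilde\alpha_2(|y|),\\
\frac{\partial W}{\partial y}g(x,y+h(x),u)\le-\kappa_1W^{b_1}-\kappa_2W^{b_2}+\rho_B(|u|),
\end{gather*}
with $\tilde\alpha_1,\tilde\alpha_2,\rho_B\in\K_\infty$, $\kappa_1,\kappa_2>0$, and $0<b_1<1<b_2$.
\end{assumption}

\subsection{Analysis}
Along \eqref{err}, the chain rule gives
\begin{subequations}\label{chain}
\begin{align}
\dot V&=\frac{\partial V}{\partial x}f(x,h(x),u)+I_1,\\
\dot W&=\frac1\varepsilon\frac{\partial W}{\partial y}g(x,y+h(x),u)+I_2,
\end{align}
\end{subequations}
with the \emph{interconnection terms}
\begin{align*}
I_1(x,y,u)&=\frac{\partial V}{\partial x}\bigl(f(x,y+h(x),u)-f(x,h(x),u)\bigr),\\
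I_2(x,y,u)&=\Bigl(\frac{\partial W}{\partial x}-\frac{\partial W}{\partial y}\frac{\partial h}{\partial x}\Bigr)f(x,y+h(x),u).
\end{align*}
As in \cite{TKP}, we write $\underline k=\min\{k_1,k_2\}$, $\underline\kappa=\min\{\kappa_1,\kappa_2\}$, and
\[
\tilde V=V^{a_1/2}+V^{a_2/2},\qquad \tilde W=W^{b_1/2}+W^{b_2/2}.
\]
The following result is \cite[Thm.~1]{TKP}, strengthened by its last sentence.

\begin{thm}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\nu_1,\nu_2,\omega_1,\omega_2\in\re$ and $\rho_1,\rho_2\in\K_\infty$ satisfy
\begin{subequations}\label{int}
\begin{align}
I_1&\le\nu_1\tilde V^2+\omega_1\tilde W^2+\rho_1(|u|),\label{int1}\\
I_2&\le\nu_2\tilde V^2+\omega_2\tilde W^2+\rho_2(|u|),\label{int2}\\
\nu_1&<\tfrac12\underline k\quad\text{or}\quad\nu_2<0.\label{int3}
\end{align}
\end{subequations}
Then \eqref{err} is FxT ISS for all $\varepsilon$ in some interval $(0,\varepsilon^*)$ with $\varepsilon^*>0$. Moreover, one choice of $\beta$, $\varrho$, and $T$ in Definition~\ref{def} serves for all these $\varepsilon$.
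\end{thm}

\begin{proof}
\emph{Step 1: The function with the larger rate decays.}
Every point $(x,0)$ minimizes $W$, so $I_2(x,0,0)=0$. Taking $x\ne0$, $y=0$, $u=0$ in \eqref{int2} gives $\nu_2\ge0$. Hence $\nu_1<\underline k/2$ by \eqref{int3}, and the constants
\begin{align*}
c&=\tfrac13\bigl(\tfrac12\underline k-\nu_1\bigr),&\omega&=\max\{1,\omega_1,\omega_2\},\\
\mu&=\underline\kappa/(4\omega),&\varepsilon^*&=\mu/(3+\nu_2/c)
\end{align*}
are positive. Define the rates $F,G\in\K_\infty$ by
\[
F(v)=c\,(v^{a_1/2}+v^{a_2/2})^2,\quad G(w)=\omega\,(w^{b_1/2}+w^{b_2/2})^2,
\]
so that $F(V)=c\tilde V^2$ and $G(W)=\omega\tilde W^2$, and put
\[
M=\max\{F(V),G(W)\},\quad \rho=\rho_R+\rho_1+\rho_2+\rho_B/\mu.
\]

Fix $\varepsilon\in(0,\varepsilon^*)$, an input $u$, and a solution of \eqref{err}. We regard $V,W,M$ as functions of time and set $d=\rho(|u|_\infty)$. Insert the hypotheses into \eqref{chain}, using $\tilde V^2\le2(V^{a_1}+V^{a_2})$ and $\tilde W^2\le2(W^{b_1}+W^{b_2})$. This gives, a.e.,
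\begin{align*}
\dot V&\le-3F(V)+G(W)+d,\\
\dot W&\le-\frac\mu\varepsilon\bigl(2G(W)-d\bigr)+\frac{\nu_2}{c}F(V)+G(W)+d.
\end{align*}
When $M=F(V)>d$, the first right-hand side is less than $-F(V)$. When $M=G(W)>d$, the second is less than
\begin{equation}\label{fast}
-\Bigl(\frac\mu\varepsilon-\frac{\nu_2}{c}-2\Bigr)G(W)<-G(W).
\end{equation}
Strict inequalities between continuous functions persist at nearby times. Therefore, whenever $M(t_0)>d$, at least one of the following holds:
\begin{subequations}\label{alt}
\begin{align}
M(t_0)&=F(V(t_0)),&\dot V&\le-F(V)\ \text{a.e. near }t_0,\label{altV}\\
M(t_0)&=G(W(t_0)),&\dot W&\le-G(W)\ \text{a.e. near }t_0.\label{altW}
\end{align}
\end{subequations}

\emph{Step 2: The settling times add.}
Let
\begin{equation}\label{theta}
\Theta(r)=\int_0^{F^{-1}(r)}\frac{dv}{F(v)}+\int_0^{G^{-1}(r)}\frac{dw}{G(w)}.
\end{equation}
The two terms are the times that $\dot v=-F(v)$ and $\dot w=-G(w)$ take to reach zero when both start at speed $r$. Use $F(v)\ge cv^{a_1}$ for $v\le1$ and $F(v)\ge cv^{a_2}$ for $v\ge1$, and likewise for $G$. The two terms are then bounded, respectively, by
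\begin{equation}\label{times}
\begin{aligned}
T_R&=\frac1c\Bigl(\frac1{1-a_1}+\frac1{a_2-1}\Bigr),\\
T_B&=\frac1\omega\Bigl(\frac1{1-b_1}+\frac1{b_2-1}\Bigr).
\end{aligned}
\end{equation}
Thus $\Theta$ is a bounded function of class $\K$. We claim that
\begin{equation}\label{clock}
M(t)>d\quad\Longrightarrow\quad\Theta(M(t))\le\Theta(M(0))-t.
\end{equation}

Let $M(t)>d$. Put $E(\tau)=\Theta(M(\tau))+\tau$, and let $t_0$ be the first time in $[0,t]$ with $E(t_0)\ge E(t)$. We must show that $t_0=0$, so suppose that $t_0>0$. Since $t_0\le t$, we have $M(t_0)\ge M(t)>d$. The two cases of \eqref{alt} are symmetric, and we may assume \eqref{altV}. For $\tau<t_0$ close to $t_0$, we have $V>0$ on $[\tau,t_0]$, and integrating $-\dot V/F(V)\ge1$ gives
\[
\int_{V(t_0)}^{V(\tau)}\frac{dv}{F(v)}\ge t_0-\tau.
\]
Here $V(t_0)=F^{-1}(M(t_0))$ and $V(\tau)\le F^{-1}(M(\tau))$. So, on going back from $t_0$ to $\tau$, the first integral in $\Theta(M)$ grows by at least $t_0-\tau$. In particular $M(\tau)>M(t_0)$, and the second integral grows as well. Hence $E(\tau)\ge E(t_0)$, contrary to the choice of $t_0$. This proves \eqref{clock}.

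\emph{Step 3: The bound on the state.}
Since $\max\{|x|,|y|\}\ge|s|/2$, we have
\begin{equation}\label{sandwich}
\underline\alpha(|s|)\le M\le\overline\alpha(|s|)
\end{equation}
for the $\K_\infty$ functions
\begin{align*}
\underline\alpha(r)&=\min\{F(\alpha_1(r/2)),G(\tilde\alpha_1(r/2))\},\\
\overline\alpha(r)&=\max\{F(\alpha_2(r)),G(\tilde\alpha_2(r))\}.
\end{align*}
Set $T=\Theta\circ\overline\alpha$, $\varrho=\underline\alpha^{-1}\circ\rho$, and
\[
\beta(r,t)=\underline\alpha^{-1}\bigl(\Theta^{-1}(\max\{T(r)-t,0\})\bigr),
\]
which is well defined because $[0,T(r)]$ lies in the range of $\Theta$. Then $T,\varrho\in\K$, $T\le T_R+T_B$, and $\beta\in\mathcal{GKL}$ has settling time function $T$. None of them depends on $\varepsilon$. If $M(t)\le d$, then $|s(t)|\le\varrho(|u|_\infty)$. Otherwise, \eqref{clock} gives $|s(t)|\le\beta(|s(0)|,t)$. The solution therefore satisfies \eqref{iss} on its domain. Being bounded, it is defined for all $t\ge0$.
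\end{proof}

\begin{remark}
We kept the alternative $\nu_2<0$ in \eqref{int3} to match \cite{TKP}. The opening of Step 1 shows that no system satisfying the other hypotheses can meet it.
\end{remark}

\begin{remark}
The input term of the composite inequality in \cite{TKP} contains $\rho_B/\varepsilon$, so the gain derived from it deteriorates as $\varepsilon\to0$. Above, $\rho_B/\varepsilon$ is compared only with the fast decay term, which carries the same factor $1/\varepsilon$. This explains the uniformity in Theorem~\ref{main}. On the other hand, the composite method also produces a $\mathcal C^1$ Lyapunov function for \eqref{err}, which our proof does not.
\end{remark}

The same argument separates the slow and fast contributions to the settling time.

\begin{cor}\label{cor_time}
Under the hypotheses of Theorem~\ref{main}, with $\varepsilon^*$ from its proof and $T_R,T_B$ from \eqref{times}, system \eqref{err} is FxT ISS for each $\varepsilon\in(0,\varepsilon^*)$ with a settling time function bounded by $T_R+(\varepsilon/\varepsilon^*)T_B$.
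\end{cor}

\begin{proof}
Since $\mu=(3+\nu_2/c)\varepsilon^*$ and $\varepsilon<\varepsilon^*$, the factor in parentheses in \eqref{fast} is at least $\varepsilon^*/\varepsilon$. Thus \eqref{altW} holds with $\dot W\le-(\varepsilon^*/\varepsilon)G(W)$. Steps 2 and 3 now apply with the second integral in \eqref{theta} multiplied by $\varepsilon/\varepsilon^*$, so that $\beta$ and $T$ depend on $\varepsilon$.
\end{proof}

Under the condition on $h$ used in \cite[Thm.~2]{TKP}, the conclusion also holds in the original coordinates.

\begin{cor}\label{cor_z}
Assume the hypotheses of Theorem~\ref{main}, and let $|h(x)|\le\gamma(|x|)$ for all $x$ and some $\gamma\in\K$. Then \eqref{sys} is FxT ISS for all $\varepsilon\in(0,\varepsilon^*)$, with $\beta$, $\varrho$, and $T\le T_R+T_B$ independent of $\varepsilon$.
\end{cor}

\begin{proof}
With $\sigma(r)=r+\gamma(r)$, we have $|(x,z)|\le\sigma(|s|)$ and $|s|\le\sigma(|(x,z)|)$. So \eqref{sandwich} holds for the state $(x,z)$ with the $\K_\infty$ functions $\underline\alpha\circ\sigma^{-1}$ and $\overline\alpha\circ\sigma$, and Step 3 applies to that state.
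\end{proof}

\subsection{A Stylized Example}
We illustrate the uniform bound on a system whose input acts on the fast state. Let $\phi(r)=(|r|^{1/2}+|r|^{3/2})\operatorname{sgn}(r)$ and
\begin{equation}\label{ex}
\dot x=-\phi(x)+\phi(z-x),\qquad\varepsilon\dot z=-\phi(z-x)+u,
\end{equation}
where $x,z,u\in\re$. Here $h(x)=x$. Take $V=x^2$, $W=y^2$, $a_1=b_1=3/4$, and $a_2=b_2=5/4$. The function $P(r)=r\phi(r)$ satisfies $P(x)=V^{a_1}+V^{a_2}\le\tilde V^2$ and $y^2\le P(y)=W^{b_1}+W^{b_2}\le\tilde W^2$. Since
\[
-2x\phi(x)=-2P(x),\qquad 2y(u-\phi(y))\le-P(y)+u^2,
\]
Assumptions \ref{a2} and \ref{a3} hold with $k_i=2$ and $\kappa_i=1$.

Considering the cases $|y|\le|x|/16$ and $|y|>|x|/16$ separately gives
\[
I_1=2x\phi(y)\le\tfrac12P(x)+32P(y).
\]
Since $|y\phi(x)|\le\max\{P(x),P(y)\}$, we also have
\[
I_2=2y\phi(x)-2P(y)\le2P(x).
\]
Thus \eqref{int} holds with $\nu_1=1/2$, $\omega_1=32$, $\nu_2=2$, and $\omega_2=0$. The constants of the proof are $c=1/6$, $\omega=32$, $\varepsilon^*=1/1920$, $T_R=48$, and $T_B=1/4$. By Corollary~\ref{cor_z}, system \eqref{ex} satisfies a single FxT ISS estimate for all $\varepsilon\in(0,1/1920)$, with settling time at most $48.25$. We have not optimized these constants.

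\section{Conclusion}\label{sec_conc}
We proved the FxT ISS theorem of \cite{TKP} directly from its Lyapunov and interconnection hypotheses, by adding the settling times of two scalar equations. The resulting estimate is explicit and uniform for small $\varepsilon$. Step 2 uses only that the rates are of class $\K_\infty$ and have integrable reciprocals. It would therefore be natural to try the same construction on networks and on hierarchies of time scales, with one integral for each subsystem.

\end{document}
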